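# The Price of Negative Curvature in Adaptive FTRL and Mirror Descent: Forward Regret, Randomized Averaging, Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

We extend the forward-regret theorem of Joulani, György and Szepesvári for adaptive Follow-the-Regularized-Leader (FTRL) and Mirror Descent (MD) so that it gives optimal global regret bounds for non-convex losses. The extension runs either algorithm on a tree of convex cells, and a one-node tree gives back the original theorem. For $\beta$-smooth losses with curvature at least $-\alpha$, the adaptive and optimistic bounds for convex losses keep their constants and gain one additive term, which vanishes with $\alpha$. When the gradient bound is at least $\beta$ times the diameter, the resulting regret is minimax optimal up to universal constants, for every horizon and every bounded closed convex subset of a Hilbert space. For non-smooth, $1$-Lipschitz, $\alpha$-weakly convex losses on a $d$-dimensional ball of unit diameter, with $\alpha\le1$, we show that the minimax regret is $\Theta(\sqrt T+\min\{\alpha T,\sqrt{\alpha dT}\})$. Thus the dimension-free convex rate survives at all horizons exactly when $\alpha=O(1/d)$.

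## 1 Introduction

Joulani, György and Szepesvári [10, 11] derive many guarantees for adaptive FTRL and MD from a single bound on the forward regret [10, Theorem 1]. Their analysis covers non-convex losses whose Bregman divergence at the comparator is non-negative. If the curvature may be as low as $-\alpha$, it gives regret $GD\sqrt T+\alpha D^2T/2$, where $G$ bounds the gradients and $D$ is the diameter. This is linear in $T$ for every $\alpha>0$.

Other work treats general Lipschitz losses by exponential weights, dual averaging or perturbed leaders [7, 12, 14]. The resulting rate on a $d$-dimensional ball, at best of order $GD\sqrt{dT}$, does not improve as $\alpha\to0$. Charikar et al. [4] adapt the perturbed leader to positive curvature, and Hazan et al. [6] replace global regret by a local criterion.

The present paper determines the rate between the convex and the non-convex case. Lemma 1 decomposes the regret so that the divergence of the loss is measured from a point near the comparator. Theorem 1 bounds the corresponding forward regret, and contains both parts of [10, Theorem 1]. Theorems 2 and 3 evaluate the bound and prove it optimal. For example, take $G=D=1$, $\alpha=1/d$ and $T=d^3$. Both earlier rates are then of order $d^2$, whereas ours is $d^{3/2}=\sqrt T$. To our knowledge, this dependence on $\alpha$ is new.

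The idea is to maintain a mixture of points and to replace a sample from it, with a tuned probability, by a local average. Positive curvature makes averaging profitable, and this profit cancels the second-order cost of learning the mixture. What remains is proportional to the negative curvature.

Several ingredients come from elsewhere. Carmon et al. [2] separate a dimension-free linear part from a non-negative Bregman part to analyze convex empirical risk minimization. Van der Hoeven et al. [9] trade variance against curvature. Our regularizer combines dilated functions [8] with multiscale entropy [1], the weight update uses the Prod transformation [3], and chained online algorithms appear in [5]. Our complexity measure and the greedy argument in the lower bound adapt Talagrand's generic chaining [15].

Throughout, $\mathcal H$ is a real Hilbert space, $B(c,r)$ is a closed ball, and $c_{i:j}=\sum_{t=i}^jc_t$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For $w\ge0$ and $w'>0$, put $\mathrm{kl}(w,w')=w\log(w/w')-w+w'\ge0$. A proper function $r$ is *directionally differentiable* if its one-sided derivatives $r'(x;\cdot)$ exist in $[-\infty,\infty]$ throughout its domain.

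**Definition 1** (Bregman divergence [10])**.** *For such an $r$ and $x\in\operatorname{dom}r$, set $\mathcal B_r(y,x)=r(y)-r(x)-r'(x;y-x)$ if $y\in\operatorname{dom}r$, and $\mathcal B_r(y,x)=+\infty$ otherwise.*

## 2 Problem setting: randomized online optimization

Let $\mathcal X\subset\mathcal H$ be convex, and let $f_1,\dots,f_T$ be real-valued on $\mathcal X$. Each $x\in\mathcal X$ has a feedback vector $\nabla_t(x)$, such as a gradient or a local sub-gradient. The affine model at $x$ and its error are
$$P_t(y;x)=f_t(x)+\langle\nabla_t(x),y-x\rangle,\qquad \mathcal E_t(y,x)=f_t(y)-P_t(y;x).$$
For differentiable losses with gradient feedback, $\mathcal E_t=\mathcal B_{f_t}$.

In round $t$ the algorithm draws $x_t\in\mathcal X$ from a distribution of its choice. It may then evaluate $f_t$ and $\nabla_t$ at finitely many points. Writing $\bar f_t$ for the mean of $f_t$ under that distribution, the regret is
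$$R_T(x^*)=\sum_{t=1}^T\big(\bar f_t-f_t(x^*)\big).$$
Our upper bounds hold for every realized loss sequence.

Randomization is necessary. A deterministic algorithm can be given $f_t(x)=-\frac\alpha2\|x-x_t\|^2$. Its regret against one of any two points $y,y'$ is then at least $\alpha\|y-y'\|^2T/8$.

We also use more feedback than [10]: the number of evaluations can be exponential in the dimension, as is unavoidable for worst-case global non-convex minimization [13]. Our results concern regret, and we make no claim of computational efficiency.

### 2.1 Regret decomposition

**Lemma 1** (regret decomposition)**.** *Take any $m_1,\dots,m_{T+1}\in\mathcal X$ and any anchors $\hat x_1,\dots,\hat x_T\in\mathcal X$. Let $g_t=\nabla_t(m_t)$, and define the forward regret*
$$R_T^+(x^*)=\sum_{t=1}^T\Big(\bar f_t+\langle g_t,m_{t+1}-m_t\rangle-P_t(x^*;\hat x_t)\Big).$$
*Then*
$$R_T(x^*)=R_T^+(x^*)+\sum_{t=1}^T\langle g_t,m_t-m_{t+1}\rangle-\sum_{t=1}^T\mathcal E_t(x^*,\hat x_t).\tag{1}$$

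*Proof.* Substitute $f_t(x^*)=P_t(x^*;\hat x_t)+\mathcal E_t(x^*,\hat x_t)$. □

If $x_t=\hat x_t=m_t$, then $R_T^+(x^*)=\sum_t\langle g_t,x_{t+1}-x^*\rangle$, the forward regret of [10]. We will choose $\hat x_t$ close to $x^*$, so that negative curvature contributes little to the last sum in (1).

## 3 The algorithms: TREE-FTRL and TREE-MD

Fix a finite rooted tree whose leaves have equal depth. Let $V_n$ be the nodes of depth $n$, let $o$ be the root, and let $v^-$ be the parent of $v$. Each node carries a non-empty convex cell $\mathcal X_v$, with $\mathcal X_o=\mathcal X$ and $\mathcal X_v\subset\mathcal X_{v^-}$. The leaf cells cover $\mathcal X$.

A *state* $z$ gives each leaf a weight $w_v\ge0$ and a vector $y_v\in w_v\mathcal X_v$, with the weights summing to one. At an internal node, $w_v$ and $y_v$ are the sums over its children. When $w_v>0$, the *mean* $m_v=y_v/w_v$ lies in $\mathcal X_v$. The states form a convex set $\mathcal Z$, and the linear map $m(z)=y_o$ sends $\mathcal Z$ onto $\mathcal X$. The state $z_t$ of round $t$ has weights $w_{t,v}$, means $m_{t,v}$ and root mean $m_t=m(z_t)$.

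Before computing $z_t$, the algorithm selects:

- a depth $K_t$, non-decreasing in $t$, with $K_1=0$; the nodes of depths $1,\dots,K_t$ form the *active* set $\mathcal A_t$;
- averaging probabilities $0<\theta_{t,1}\le\dots\le\theta_{t,K_t}\le1$, where we write $\theta_{t,v}=\theta_{t,n}$ for $v\in V_n$;
- numbers $a_{t,v},\lambda_{t,v}>0$ for $v\in\mathcal A_t$, non-decreasing in $t$.

With fixed $\pi_v>0$ and $c_v\in\mathcal X_v$, define
$$\Psi_t(z)=\sum_{v\in\mathcal A_t}\Big(a_{t,v}\,\mathrm{kl}(w_v,\pi_v)+\frac{\lambda_{t,v}}2\,w_v\|m_v-c_v\|^2\Big).$$
The quadratic term is zero if $w_v=0$, and otherwise equals the perspective $\lambda_{t,v}\|y_v-w_vc_v\|^2/(2w_v)$. Thus $\Psi_t$ is convex, and $0=\Psi_1\le\Psi_2\le\cdots$.

To play, the algorithm draws a depth $N\in\{0,\dots,K_t\}$ with $\mathbb P(N\ge n)=1-\theta_{t,n}$ for $1\le n\le K_t$. It then draws $v\in V_N$ with probability $w_{t,v}$ and plays $x_t=m_{t,v}$.

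Afterwards it computes, for every $v\in\mathcal A_t$,
$$b_{t,v}=\mathcal E_t(m_{t,v},m_{t,v^-}),\qquad \gamma_{t,v}=\nabla_t(m_{t,v})-\nabla_t(m_{t,v^-}),$$
$$s_{t,v}=-a_{t,v}\log\Big(1-\frac{(1-\theta_{t,v})\,b_{t,v}}{a_{t,v}}\Big),$$
and forms the linear function
$$h_t(z)=\sum_{v\in\mathcal A_t}\Big(w_vs_{t,v}+w_v\frac{\|\gamma_{t,v}\|^2}{2\lambda_{t,v}}+\langle\gamma_{t,v},\,y_v-w_vm_{t,v}\rangle\Big).$$

The root uses the regularizers of [10], which may be chosen online. TREE-FTRL has $r_0=q_0$ and $r_t=p_t+q_t$, where $m_t$ minimizes $p_t$ over $\mathcal X$. For $t=0,\dots,T$, it takes $z_{t+1}$ to be a minimizer over $\mathcal Z$ of
$$H_t(z)=\langle g_{1:t},m(z)\rangle+r_{0:t}(m(z))+h_{1:t}(z)+\Psi_{t+1}(z).\tag{2}$$
TREE-MD has regularizers $r_0,\dots,r_T$ and starts from a minimizer $z_1$ of $r_0(m(z))$. For $t\ge1$, it takes $z_{t+1}$ to be a minimizer of
$$J_t(z)=\langle g_t,m(z)\rangle+\mathcal B_{r_{0:t}}(m(z),m_t)+h_t(z)+\mathcal B_{\Psi_t}(z,z_t)+(\Psi_{t+1}-\Psi_t)(z).\tag{3}$$

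**Assumption 1.** *The regularizers are proper, and the minimizers above exist and have finite objective values. Active nodes satisfy $w_{t,v}>0$ and $2b_{t,v}\le a_{t,v}$.*

**Assumption 2.** *In* TREE-FTRL, *each $p_t+r_{0:t-1}$ is directionally differentiable. In* TREE-MD, *each $r_{0:t}$ is directionally differentiable and has a convex domain, which contains $m_t$ when $t\ge1$. Moreover, for every $y$ in that domain, $x\mapsto r_{0:t}'(y;x-y)$ is finite and concave on the domain.*

Apart from the conditions on active nodes, these are the assumptions of [10].

A *branch of $x^*$* is a path $o=v_0,v_1,\dots$ ending at a leaf whose cell contains $x^*$. Given a branch, let $z^*$ put weight one and mean $x^*$ on that leaf, and use the anchors $\hat x_t=m_{t,v_{K_t}}$.

**Theorem 1** (forward regret of TREE-FTRL and TREE-MD)**.** *Suppose Assumptions 1 and 2 hold. Let $x^*\in\mathcal X$ lie in the domains of the regularizers, fix a branch of $x^*$, and put*
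$$e_{t,v}=\frac{b_{t,v}^2}{a_{t,v}}+\frac{\|\gamma_{t,v}\|^2}{2\lambda_{t,v}}-\theta_{t,v}b_{t,v},\qquad \Omega_T=\Psi_{T+1}(z^*)+\sum_{t=1}^T\sum_{n=1}^{K_t}e_{t,v_n}.$$
*Then $R_T^+(x^*)\le U_T+\Omega_T$, where for* TREE-FTRL
$$U_T=\sum_{t=0}^T\big(q_t(x^*)-q_t(m_{t+1})\big)+\sum_{t=1}^T\big(p_t(x^*)-p_t(m_t)\big)-\sum_{t=1}^T\mathcal B_{p_{1:t}+q_{0:t-1}}(m_{t+1},m_t),\tag{4}$$
*and for* TREE-MD
$$U_T=\mathcal B_{r_0}(x^*,m_1)+\sum_{t=1}^T\mathcal B_{r_t}(x^*,m_t)-\sum_{t=1}^T\mathcal B_{r_{0:t}}(m_{t+1},m_t).\tag{5}$$

When $K_t\equiv0$, the algorithms are ADA-FTRL and ADA-MD, $\Omega_T=0$, and the statement is [10, Theorem 1].

*Proof.* **Step 1: the loss of the played point.** For $1\le n\le K_t$, each parent's mean is the weighted average of its children's means. The linear terms therefore cancel in
$$\sum_{v\in V_n}w_{t,v}f_t(m_{t,v})-\sum_{v\in V_{n-1}}w_{t,v}f_t(m_{t,v})=\sum_{v\in V_n}w_{t,v}b_{t,v}.$$
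Multiplying by $\mathbb P(N\ge n)$ and summing gives
$$\bar f_t-f_t(m_t)=\sum_{v\in\mathcal A_t}w_{t,v}(1-\theta_{t,v})b_{t,v}.$$
Since active weights are positive, $\Psi_t$ is differentiable at $z_t$, and
$$\mathcal B_{\Psi_t}(z,z_t)=\sum_{v\in\mathcal A_t}\Big(a_{t,v}\,\mathrm{kl}(w_v,w_{t,v})+\frac{\lambda_{t,v}}2w_v\|m_v-m_{t,v}\|^2\Big).$$
At each active node, with subscripts omitted, we have
$$\frac{\|\gamma\|^2}{2\lambda}+\langle\gamma,\xi\rangle+\frac\lambda2\|\xi\|^2\ge0\quad\text{for all }\xi,$$
$$\min_{w'\ge0}\big\{w's+a\,\mathrm{kl}(w',w)\big\}=aw(1-e^{-s/a})=w(1-\theta)b.$$
Summing over active nodes shows that
$$\bar f_t-f_t(m_t)\le h_t(z)+\mathcal B_{\Psi_t}(z,z_t)\qquad\text{for every }z\in\mathcal Z.\tag{6}$$

**Step 2: the comparator.** Consecutive affine models satisfy
$$P_t(x^*;m_{t,v})-P_t(x^*;m_{t,v^-})=b_{t,v}+\langle\gamma_{t,v},x^*-m_{t,v}\rangle.$$
Also $s\le(1-\theta)b+b^2/a$, because $-\log(1-u)\le u+u^2$ for $u\le1/2$. Summing along the branch,
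$$h_t(z^*)\le P_t(x^*;\hat x_t)-P_t(x^*;m_t)+\sum_{n=1}^{K_t}e_{t,v_n}.$$
Together with (6) at $z=z_{t+1}$, this gives $R_T^+(x^*)\le W+\sum_{t,n}e_{t,v_n}$, where
$$W=\sum_{t=1}^T\Big(\langle g_t,m_{t+1}-x^*\rangle+h_t(z_{t+1})-h_t(z^*)+\mathcal B_{\Psi_t}(z_{t+1},z_t)\Big).$$

**Step 3: $W\le U_T+\Psi_{T+1}(z^*)$.** This is the forward-regret argument of [10, 11], carried out on $\mathcal Z$. Suppose $z$ minimizes $C+R$ over $\mathcal Z$, where $C$ is finite and convex on the segment $[z,z']$, $R$ is finite at both endpoints, and $R'(z;z'-z)$ exists. Difference quotients give $C(z')-C(z)+R'(z;z'-z)\ge0$, that is,
$$(C+R)(z')-(C+R)(z)\ge\mathcal B_R(z',z).\tag{7}$$

For TREE-FTRL, $z_t$ minimizes $H_{t-1}+p_t\circ m$. Apply (7) with $R=(p_t+r_{0:t-1})\circ m+\Psi_t$ and $z'=z_{t+1}$. Using $\Psi_{t+1}\ge\Psi_t$, we get
$$\begin{aligned}H_t(z_{t+1})-H_{t-1}(z_t)\ge{}&\langle g_t,m_{t+1}\rangle+h_t(z_{t+1})+q_t(m_{t+1})+p_t(m_t)\\&+\mathcal B_{p_t+r_{0:t-1}}(m_{t+1},m_t)+\mathcal B_{\Psi_t}(z_{t+1},z_t).\end{aligned}$$
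Sum over $t$. The claim follows from $H_0(z_1)=q_0(m_1)$ and $H_T(z_{T+1})\le H_T(z^*)$.

For TREE-MD, Assumption 2 shows that $J_t$ is the sum of $R=r_{0:t}\circ m+\Psi_{t+1}$ and a function that is finite and convex on $[z_{t+1},z^*]$. Hence
$$J_t(z^*)-J_t(z_{t+1})\ge\mathcal B_{r_{0:t}}(x^*,m_{t+1})+\mathcal B_{\Psi_{t+1}}(z^*,z_{t+1}).$$
Use this for $t<T$, and use $J_T(z^*)\ge J_T(z_{T+1})$ for the last round. Expand (3), sum, and discard the non-positive terms $-(\Psi_{t+1}-\Psi_t)(z_{t+1})$. The terms $\mathcal B_{\Psi_t}(z^*,z_t)$ cancel because $\Psi_1=0$, and the increments $(\Psi_{t+1}-\Psi_t)(z^*)$ sum to $\Psi_{T+1}(z^*)$. Finally,
$$\sum_{t=1}^T\mathcal B_{r_{0:t}}(x^*,m_t)-\sum_{t=1}^{T-1}\mathcal B_{r_{0:t}}(x^*,m_{t+1})=\mathcal B_{r_0}(x^*,m_1)+\sum_{t=1}^T\mathcal B_{r_t}(x^*,m_t),$$
which proves the claim. □

## 4 Applications

From now on, $\mathcal X$ is closed and convex with diameter $0<D<\infty$, and the cells are closed.

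Existence of minimizers and positivity of active weights are then automatic if the regularizers are finite, convex and continuous on $\mathcal X$ (and differentiable, for TREE-MD). Existence follows from weak compactness of $\mathcal Z$. For positivity, move a fraction $\epsilon$ toward a state with all weights positive. The entropy term of an active node of weight zero falls by order $\epsilon\log(1/\epsilon)$, while the other terms rise by $O(\epsilon)$.

**Assumption 3** (smooth losses)**.** *Each $f_t$ is differentiable on $\mathcal H$, $\nabla_t=\nabla f_t$, and for some $\beta>0$ and $\alpha_t\in[0,\beta]$,*
$$-\tfrac{\alpha_t}2\|y-x\|^2\le\mathcal E_t(y,x)\le\tfrac\beta2\|y-x\|^2\qquad(x,y\in\mathcal H).$$

**Assumption 4** (non-smooth losses)**.** *$\mathcal H=\mathbb R^d$. On $\mathcal X$, each $f_t$ is $G$-Lipschitz, $\|\nabla_t\|\le G$, and $\mathcal E_t(y,x)\ge-\frac{\alpha_t}2\|y-x\|^2$ for some $\alpha_t\in[0,G/D]$.*

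In either case, $\alpha_t$ need only be available after round $t$. The geometry of $\mathcal X$ enters through a truncated chaining functional of *squared* distances:
$$\Gamma_K=D^2+\inf_{(S_n)}\ \sup_{x\in\mathcal X}\sum_{n=1}^K2^{n/2}\operatorname{dist}(x,S_n)^2,$$
where $S_n\subset\mathcal X$ and $1\le|S_n|\le e^{2^n}$. Define
$$\Lambda(A)=\sqrt{\beta A}\;\Gamma_{\lfloor\log_2\max\{1,A/\beta\}\rfloor}.$$

Lemma 1 and Theorem 1 give
$$R_T(x^*)\le U_T+\sum_{t=1}^T\langle g_t,m_t-m_{t+1}\rangle+\bar\Omega_T,\qquad\bar\Omega_T=\Omega_T-\sum_{t=1}^T\mathcal E_t(x^*,\hat x_t).\tag{8}$$
The first two terms form the bound of [10] for convex losses, so $\bar\Omega_T$ is the whole cost of non-convexity.

**Theorem 2** (cost of negative curvature)**.** *The tree and its parameters can be chosen so that $2b_{t,v}\le a_{t,v}$ always holds and, whatever the root regularizers, every $x^*\in\mathcal X$ has a branch for which:*

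*(i) under Assumption 3, $\ \bar\Omega_T\lesssim\Lambda(\alpha_{1:T})$;*

*(ii) under Assumption 4, $\ \bar\Omega_T\lesssim GD\sqrt T+\min\{D^2\alpha_{1:T},\sqrt{GD^3d\,\alpha_{1:T}}\}$.*

*The choices for round $t$ use only $\mathcal X$, $T$, $\beta$ (respectively $G$) and $\alpha_{1:t-1}$. If all $\alpha_t=0$, then $K_t\equiv0$.*

For a class of losses, let $\mathcal V_T$ be the infimum over randomized algorithms of $\sup_{f_1,\dots,f_T}\sup_{x^*}\mathbb E R_T(x^*)$. The lower bounds below hold even if the whole function $f_t$ is revealed after round $t$.

**Theorem 3** (minimax regret)**.**

*(i) Let $0\le\alpha\le\beta$ and $G\ge\beta D$. Consider losses satisfying Assumption 3 with $\alpha_t=\alpha$ and $\|\nabla f_t\|\le G$ on $\mathcal X$. For every $\mathcal X$ and $T$,*
$$\mathcal V_T\asymp GD\sqrt T+\Lambda(\alpha T).$$

*(ii) Let $\mathcal X$ be a ball in $\mathbb R^d$. For losses satisfying Assumption 4 with $\alpha_t=\alpha$,*
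$$\mathcal V_T\asymp GD\sqrt T+\min\{\alpha D^2T,\sqrt{\alpha GD^3dT}\}.$$

The proofs are in Appendices A and B. Table 1 compares the rates with the earlier bounds discussed in Section 1.

| Setting | Earlier upper bounds | Minimax regret |
|---|---|---|
| Smooth, any $\mathcal X$ | $GD\sqrt T+\alpha D^2T$ | $GD\sqrt T+\Lambda(\alpha T)$ |
| Smooth, ball in $\mathbb R^d$ | the above, or $\tilde O(GD\sqrt{dT})$ | $GD\sqrt T+D^2\min\{\alpha T,\sqrt{\alpha\beta dT}\}$ |
| Non-smooth, ball in $\mathbb R^d$ | the same two bounds | $GD\sqrt T+\min\{\alpha D^2T,\sqrt{\alpha GD^3dT}\}$ |

Table 1: Rates up to universal constants, under the conditions of Theorem 3.

**Evaluating the functional:** Let $\rho_n$ be the infimal covering radius of $\mathcal X$ by $e^{2^n}$ of its points. For $K\ge1$, the quantity $\Gamma_K-D^2$ lies between $\max_{n\le K}2^{n/2}\rho_n^2$ and $\sum_{n\le K}2^{n/2}\rho_n^2$. For a ball, volume comparison gives $\rho_n\asymp De^{-2^n/d}$, so
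$$\Gamma_K\asymp D^2\sqrt{\min\{2^K,d\}}.\tag{9}$$
In infinite dimensions, suppose the metric entropy at scale $\epsilon$ has order $\epsilon^{-p}$. For $p<4$, $\Gamma_K$ is bounded and the regret has order $\sqrt T$. For $p>4$ and $\alpha T\ge\beta$, $\Lambda(\alpha T)$ has order $\beta(\alpha T/\beta)^{1-2/p}$. The constants in these two statements depend on $\mathcal X$.

**Adaptive optimistic online learning:** Suppose $p_t,q_t\ge0$ and $p_{1:t}+q_{0:t-1}$ is $1$-strongly convex for a norm $\|\cdot\|_{(t)}$. Given hints $\tilde g_t$, with $\tilde g_0=\tilde g_{T+1}=0$, add $\langle\tilde g_{t+1}-\tilde g_t,\cdot\rangle$ to $q_t$. This leaves the divergences unchanged and adds $\sum_t\langle\tilde g_t,m_{t+1}-m_t\rangle$ to (4). Under Assumption 3, (8) and the Fenchel–Young inequality give, for a universal $C$,
$$R_T(x^*)\le q_{0:T}(x^*)+p_{1:T}(x^*)+\frac12\sum_{t=1}^T\|g_t-\tilde g_t\|_{(t),*}^2+C\Lambda(\alpha_{1:T}).$$
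Thus the AdaGrad-type and optimistic bounds of [10] extend with their constant $1/2$ intact. The added term depends on the horizon only through the total negative curvature, which need not be known in advance.

**Stochastic optimization:** If the $f_t$ are i.i.d. with mean $f$, then $\mathbb E\bar f_t=\mathbb Ef(x_t)$. Taking expectations in our upper bounds and dividing by $T$ bounds the expected global suboptimality of a uniformly chosen iterate, without convexity of $f$.

## 5 Conclusion and future work

We extended the forward-regret theorem for adaptive FTRL and MD to trees of convex cells, and used it to find the minimax cost of negative curvature. For smooth losses on a ball and large $T$, this cost is governed by the geometric mean $\sqrt{\alpha\beta}$ of the two curvature bounds. For non-smooth losses, our upper bound holds on every finite-dimensional bounded closed convex set, but we proved it tight only on balls. A characterization for every set in that case remains open.

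## A Proof of Theorem 2

Both parts use one schedule. Let $\tau_1=0$ and $0\le\tau_{t+1}-\tau_t\le1$, and write $\tau=\tau_{T+1}$. Given increasing thresholds $Q_n\ge2^n$, set
$$K_t=\#\{n\ge1:Q_n\le\tau_t\},\qquad\theta_{t,n}=\sqrt{Q_n/\tau_t},\qquad K=K_{T+1}.$$
A tree of depth $\bar K=\lfloor\log_2T\rfloor$ suffices. We have
$$\sum_{t\le T:\,K_t\ge n}\theta_{t,n}(\tau_{t+1}-\tau_t)\le3\sqrt{\tau Q_n},\qquad\sum_{t\le T:\,K_t=n}(\tau_{t+1}-\tau_t)\le\min\{\tau,2Q_{n+1}\},\tag{10}$$
for $n\ge1$ and $n\ge0$, respectively. In the first sum $\tau_{t+1}\le2\tau_t$, so $(\tau_{t+1}-\tau_t)/\sqrt{\tau_t}\le3(\sqrt{\tau_{t+1}}-\sqrt{\tau_t})$. In the second, $\tau_{t+1}\le Q_{n+1}+1$.

Each node will have a number $\Delta_v>0$ with $\operatorname{diam}\mathcal X_v\le\Delta_v\le D$. Along the branch of $x^*$, write $\Delta_n=\Delta_{v_n}$. The lower curvature bound implies
$$|b_{t,v}|\le b_{t,v}+\alpha_t\Delta_{v^-}^2,\qquad-\mathcal E_t(x^*,\hat x_t)\le\tfrac12\alpha_t\Delta_{K_t}^2.\tag{11}$$
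The definition of $\Psi$ gives
$$\Psi_{T+1}(z^*)\le\sum_{n=1}^K\Big(a_{T+1,v_n}\log\frac1{\pi_{v_n}}+\frac{\lambda_{T+1,v_n}}2\Delta_n^2+\sum_{v\in V_n}a_{T+1,v}\pi_v\Big).\tag{12}$$

**Lemma 2** (one tree for all depths)**.** *There is a tree of depth $\bar K$ with $|V_n|\le e^{2^{n+2}}$ in which every $x\in\mathcal X$ has a branch satisfying $\sum_{n=0}^k2^{n/2}\Delta_n^2\lesssim\Gamma_k$ for all $k\le\bar K$.*

*Proof.* For $j\ge1$, let $k(j)$ be the largest $k\le\bar K$ with $\Gamma_k<2^jD^2$. It exists because $\Gamma_0=D^2$. Choose sets $S_n^j$, $n\le k(j)$, witnessing this inequality, and arbitrary singletons for $n>k(j)$. Put $S_n=\bigcup_{j\le n}S_n^j$, so that $|S_n|\le ne^{2^n}$.

Given $k$, take the least $j$ with $\Gamma_k<2^jD^2$. Then $k\le k(j)$ and $2^jD^2\le2\Gamma_k$, so
$$\sum_{n=1}^k2^{n/2}\operatorname{dist}(x,S_n)^2\le\sum_{n<j}2^{n/2}D^2+2^jD^2\lesssim\Gamma_k.$$

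At level $n\ge1$, label $x$ by a nearest point of $S_n$, together with the smallest $\delta_n(x)\in\{D,D/2,\dots,2^{-n}D\}$ that is at least $\operatorname{dist}(x,S_n)$. The nodes of depth $n$ are the classes of points whose first $n$ labels agree. The cells are the closed convex hulls of these classes. There are at most $\prod_{i\le n}i(i+1)e^{2^i}\le e^{2^{n+2}}$ of them.

Take $\Delta_0=D$ and $\Delta_n=\min\{D,2\delta_n(x)\}$. The claim follows from $\delta_n(x)\le\max\{2\operatorname{dist}(x,S_n),2^{-n}D\}$. □

*Proof of Theorem 2(i).* Use this tree with $\tau_t=\alpha_{1:t-1}/\beta$ and $Q_n=2^n$. For $v\in V_n$, set
$$\pi_v=e^{-2^{n+2}},\qquad a_{t,v}=\frac{\beta\Delta_{v^-}^2}{\theta_{t,n}},\qquad\lambda_{t,v}=\frac{8\beta}{\theta_{t,n}}.$$
Fix an active node and omit subscripts. Write $\Delta=\Delta_{v^-}$ and $\xi=m_{t,v}-m_{t,v^-}$, so that $\|\xi\|\le\Delta$. Since $|b|\le\beta\Delta^2/2$, we have $2b\le a$. By (11),
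$$b^2/a\le\tfrac\theta2(b+\alpha_t\Delta^2).$$

The function $\phi=f_t+\frac{\alpha_t}2\|\cdot\|^2$ is convex and $2\beta$-smooth on $\mathcal H$. It therefore satisfies the standard inequality $\|\nabla\phi(y)-\nabla\phi(x)\|^2\le4\beta\,\mathcal B_\phi(y,x)$. Hence
$$\|\gamma\|^2\le2\|\gamma+\alpha_t\xi\|^2+2\alpha_t^2\|\xi\|^2\le8\beta\big(b+\tfrac{\alpha_t}2\|\xi\|^2\big)+2\alpha_t^2\|\xi\|^2\le8\beta(b+\alpha_t\Delta^2).$$
The terms in $b$ now cancel:
$$e_{t,v}\le\theta(b+\alpha_t\Delta^2)-\theta b=\theta\alpha_t\Delta^2.$$

Using (10)–(12) and $\min\{\tau,2Q_{n+1}\}\le2\sqrt{\tau2^n}$, we obtain
$$\sum_{t,n}e_{t,v_n}\le3\beta\sqrt\tau\sum_{n=1}^K2^{n/2}\Delta_{n-1}^2,\qquad-\sum_t\mathcal E_t(x^*,\hat x_t)\le\beta\sqrt\tau\sum_{n=0}^K2^{n/2}\Delta_n^2,$$
$$\Psi_{T+1}(z^*)\le\beta\sqrt\tau\sum_{n=1}^K2^{-n/2}\big(2^{n+2}\Delta_{n-1}^2+4\Delta_n^2+D^2\big).$$
By Lemma 2, each is $\lesssim\beta\sqrt\tau\,\Gamma_K=\Lambda(\alpha_{1:T})$. □

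*Proof of Theorem 2(ii).* A subset of $\mathbb R^d$ of diameter at most $\Delta$ can be partitioned into at most $9^d$ sets of diameter at most $\Delta/2$. Partition recursively and take closed convex hulls. This gives $\Delta_n=2^{-n}D$ and $|V_n|\le e^{3dn}$.

Take $\tau_t=D\alpha_{1:t-1}/G$ and $Q_n=dn2^n$. For $v\in V_n$, set
$$\pi_v=e^{-3dn},\qquad a_{t,v}=\frac{4G\Delta_{n-1}}{\theta_{t,n}},\qquad\lambda_{t,v}=\frac{G\sqrt t}{\Delta_n}.$$
Here $|b|\le2G\Delta_{n-1}\le a/2$ and $\|\gamma\|\le2G$. By (11), $b^2/a\le\theta(b+\alpha_t\Delta_{n-1}^2)$, and so
$$e_{t,v}\le\theta_{t,n}\alpha_t\Delta_{n-1}^2+2G\Delta_n/\sqrt t.$$

The second terms, together with the $\lambda$-terms of (12), sum to $O(GD\sqrt T)$. By (10), the first terms and the $a$-terms of (12) contribute $O(GD\,4^{-n}\sqrt{\tau Q_n})$ at each level $n\le K$, and these levels have $Q_n\le\tau$. By (10) and (11), the anchor errors in the rounds with $K_t=n$ contribute $O(GD\,4^{-n}\min\{\tau,Q_{n+1}\})$. Altogether,
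$$\bar\Omega_T\lesssim GD\sqrt T+GD\sum_{n\ge1}4^{-n}\min\{\tau,\sqrt{\tau dn2^n}\}\lesssim GD\big(\sqrt T+\min\{\tau,\sqrt{\tau d}\}\big).\qquad\square$$

## B Proof of Theorem 3

**Upper bounds.** Fix $x_0\in\mathcal X$ and use the single root regularizer $r_0=\frac{G\sqrt T}{2D}\|\cdot-x_0\|^2$. The first two terms of (8) total at most $GD\sqrt T$, and Theorem 2 bounds the third.

**Reductions for the lower bounds.** Part (ii) follows from part (i) with $\beta=G/D$ and (9). Linear losses with independent random signs, directed along a chord of length at least $D/2$, give $\mathcal V_T\gtrsim GD\sqrt T$. This settles (i) when $\tau:=\alpha T/\beta<1$.

Assume now $\tau\ge1$, and put $K=\lfloor\log_2\tau\rfloor$ and $M=2^K$. Choose a set $S$ of $\lceil e^M\rceil$ points of $\mathcal X$ successively, each at a distance from its predecessors that is at least half the supremum possible. Let $\delta=\sup_{x\in\mathcal X}\operatorname{dist}(x,S)>0$. Distinct points of $S$ are then at least $\delta/2$ apart.

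For $c\in S$, call a random function $u:\mathcal H\to\mathbb R$ *$(c,r)$-admissible* if it has finitely many possible realizations, has pointwise mean zero, has a $1$-Lipschitz gradient, and vanishes outside $B(c,r)$. With $u_1,u_2,\dots$ independent copies of $u$, define
$$F(c,r)=\sup_{u\text{ admissible}}\mathbb E\max_{x\in S\cap B(c,r)}u_{1:M}(x),\qquad F^*=\max_{c\in S}F(c,4D).$$
The function $F$ is finite, non-negative and non-decreasing in $r$. Write $\ell^\sharp=\sqrt{\min\{\log\ell,M\}}$ for integers $\ell\ge1$.

**Lemma 3** (growth)**.** *Let $c_1,\dots,c_\ell\in S$ be pairwise more than $4r$ apart, with $B(c_i,2r)\subset B(c,R)$ for all $i$. Then*
$$F(c,R)-\min_iF(c_i,r)\gtrsim r^2\sqrt M\,\ell^\sharp.$$

*Proof.* Define
$$\psi(x)=\int_{\|x\|}^\infty\max\{0,\min\{s-r,2r-s\}\}\,ds.$$
It equals $r^2/4$ on $B(0,r)$ and vanishes outside $B(0,2r)$. Its radial and tangential second derivatives have absolute value at most one, so its gradient is $1$-Lipschitz.

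Take independent $(c_i,r)$-admissible functions $u^i$ and independent uniform signs $\sigma^i$, and set
$$u=\sum_i\big(\sigma^i\psi(\cdot-c_i)+u^i\big).$$
Every segment splits into finitely many pieces, on each of which at most one of these $2\ell$ summands has a non-zero gradient. Thus $u$ is $(c,R)$-admissible.

Given $M$ copies, let $I$ maximize $\sigma^i_{1:M}$, and let $Y$ be this maximum. The index $I$ is independent of the copies of the $u^i$. On $B(c_I,r)$ we have $u_{1:M}=r^2Y/4+u^I_{1:M}$. Therefore
$$F(c,R)\ge\tfrac{r^2}4\,\mathbb EY+\min_iF(c_i,r).$$

It remains to check the standard estimate $\mathbb EY\gtrsim\sqrt M\,\ell^\sharp$, which is trivial for $\ell=1$. For $\ell\ge2$, cut each sum into $k=\min\{M,\lceil(\log\ell)/3\rceil\}$ blocks of length at least $M/(2k)$. By the Paley–Zygmund inequality and symmetry, a block of length $j$ has sum at least $\sqrt j/2$ with probability at least $3/32>e^{-3}$. Each full sum thus reaches $\sqrt{Mk/8}$ with probability at least $e^{-3k}\ge e^{-3}/\ell$. By independence, $\mathbb EY_+\gtrsim\sqrt{Mk}$. Finally, $Y_-\le(\sigma^1_{1:M})_-\mathbf 1\{\sigma^2_{1:M}<0\}$, so $\mathbb EY_-\le\frac12\mathbb EY_+$. □

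**Lemma 4.** $\Gamma_K\lesssim D^2+F^*/\sqrt M$.

*Proof.* Let $\epsilon_k=16^{-k}D$ and $\varphi_k(x)=F(x,4\epsilon_k)$ for $x\in S$. For each $k\ge0$, scan $S$ in non-increasing order of $\varphi_{k+2}$. Keep a point if it is farther than $\epsilon_{k+1}$ from all points kept earlier in this scan. Every $x\in S$ then has a kept point $y_{k+1}(x)$ with
$$\|x-y_{k+1}(x)\|\le\epsilon_{k+1},\qquad\varphi_{k+2}(y_{k+1}(x))\ge\varphi_{k+2}(x).$$
Let $y_0(x)$ be one fixed point of $S$. Let $\ell_k(x)$ be the rank of $y_{k+1}(x)$, in scanning order, among the points kept in scan $k$ that lie in $B(y_k(x),2\epsilon_k)$.

The first $\ell_k(x)$ of these points lie in $B(x,3\epsilon_k)$, are more than $16\epsilon_{k+2}$ apart, and have $\varphi_{k+2}$ at least $\varphi_{k+2}(x)$. Lemma 3 with $r=4\epsilon_{k+2}$ gives
$$\varphi_k(x)-\varphi_{k+2}(x)\gtrsim\epsilon_k^2\sqrt M\,\ell_k(x)^\sharp.$$
Telescoping, and using $0\le\varphi_k\le F^*$,
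$$\sum_{k\ge0}\epsilon_k^2\,\ell_k(x)^\sharp\lesssim F^*/\sqrt M.\tag{13}$$

The string $(\ell_0(x),\dots,\ell_{k-1}(x))$ determines $y_k(x)$. Assign it the cost $L_k(x)=\log2+\sum_{j<k}\log(4\ell_j(x)^2)$. Since $\sum_{\ell\ge1}1/(4\ell^2)\le1/2$, the sum of $e^{-L}$ over all finite strings is at most one. Hence, for $n\ge1$, the set
$$S_n=\{y_k(x):x\in S,\ k\ge0,\ L_k(x)\le2^n\}$$
is non-empty and has at most $e^{2^n}$ points.

If $k$ is the last index with $L_k(x)\le2^n$, then $\operatorname{dist}(x,S_n)\le\epsilon_k$ and $2^n<L_{k+1}(x)$. Thus, for $x\in S$,
$$\sum_{n=1}^K2^{n/2}\operatorname{dist}(x,S_n)^2\lesssim\sum_k\epsilon_k^2\sqrt{\min\{L_{k+1}(x),M\}}\lesssim\sum_k\epsilon_k^2\sum_{j\le k}\big(1+\ell_j(x)^\sharp\big)\lesssim D^2+\frac{F^*}{\sqrt M}.$$
The last step exchanges the sums and uses (13).

Passing from $S$ to all of $\mathcal X$ at most doubles this bound and adds $O(\sqrt M\delta^2)$. Lemma 3, applied to all of $S$ with $r=\delta/10$, gives $F^*\gtrsim M\delta^2$. This absorbs the added term. □

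**The adversary.** Take $c\in S$ and a $(c,4D)$-admissible $u$, with independent copies $u_1,u_2,\dots$. Let $\zeta_t$ be independent Bernoulli variables of mean $\alpha/\beta$, independent of these copies. Put $N_t=\zeta_{1:t}$, $u_0=0$, and
$$f_t(x)=\frac{\beta\zeta_t-\alpha}{12}\|x-c\|^2-\frac{\beta\zeta_t}6\,u_{N_t}(x).$$
The curvature of $f_t$ lies in $[-\alpha/6,\beta/3]$. The gradient of $u$ vanishes on the boundary of $B(c,4D)$, so $\|\nabla u\|\le4D$. Hence $\|\nabla f_t\|\le5\beta D/6\le G$ on $\mathcal X$, and the losses belong to the class.

Given the past, $f_t$ has pointwise mean zero. Every algorithm therefore has expected total loss zero.

Let $x^\circ$ maximize $u_{1:M}$ over $S$, with a fixed tie-breaking order. It is independent of $(\zeta_t)$, so the quadratic terms have mean zero at $x^\circ$. The expectations $\mathbb Eu_i(x^\circ)$ are equal for $1\le i\le M$ by symmetry, and vanish for $i>M$. Consequently,
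$$\mathcal V_T\ge-\mathbb E\sum_{t=1}^Tf_t(x^\circ)=\frac\beta6\cdot\frac{\mathbb E\min\{N_T,M\}}M\cdot\mathbb E\max_Su_{1:M}.$$
A binomial variable is at least the integer part of its mean with probability at least $1/2$. As $M\le\lfloor\tau\rfloor$, the middle factor is at least $1/2$. Optimizing over $c$ and $u$ gives $\mathcal V_T\ge\beta F^*/12$.

Finally, $\tau<2M$ and $\beta D^2\sqrt M\le GD\sqrt T$, so Lemma 4 yields
$$\Lambda(\alpha T)=\beta\sqrt\tau\,\Gamma_K\lesssim\beta D^2\sqrt M+\beta F^*\lesssim\mathcal V_T.\qquad\square$$
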